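# Matching statistical bounds for multistage stochastic programs by policies and penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage stochastic program can be bounded from above by simulating a policy, and from below by penalizing the use of future information. We ask whether other statistical bounds can do substantially better. Let the costs be bounded and the data take values in a finite set $\Xi$. Consider any bounded estimator computed by independent conditional sampling on a fixed tree with $N$ nodes. Suppose that it is a valid bound for every simulation model, including models in which the decision maker observes more than the data. We show that such an upper bound is matched within $\varepsilon$, under all models simultaneously, by one implementable policy. For finite decision sets, such a lower bound is matched by one information relaxation penalty. The number of samples used is polynomial in $N$, the number of stages, $\ln|\Xi|$, the ratio of the estimator's range to $\varepsilon$ and, for the penalty, the logarithm of the number of decisions. The results extend to bounded real data under Lipschitz conditions. If the tree is grown adaptively in $r$ rounds from fixed subtrees, they hold with $N^{O(r)}$ in place of $N$, and the exponent must grow linearly with $r$. In particular, some $T$-stage linear programs have valid bounds that use polynomially many adaptive samples, while every matching policy or penalty needs exponentially many. Only samples are counted, not arithmetic operations.

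**Key words:** Multistage stochastic programming, Statistical bounds, Conditional sampling, Implementable policies, Information relaxation, Sequential sampling

## 1 Introduction

The optimal value of a stochastic program can rarely be computed, so a proposed solution is judged by comparing it with bounds obtained from a random sample. For the two-stage problem

$$v^*=\inf_{x\in X}\mathbb E[F(x,\xi)], \tag{1.1}$$

an estimator $u$ is called a *valid upper bound* if $\mathbb E u\ge v^*$, and $\ell$ is a *valid lower bound* if $\mathbb E\ell\le v^*$. The simulated cost of a feasible decision is a bound of the first kind. The optimal value of a sample average approximation (SAA) is a bound of the second kind [11], [13].

Shapiro [19] examined these bounds for $T\ge3$ stages. He showed that the SAA value remains a valid lower bound and that it is consistent under conditional sampling, with a tree whose size grows exponentially in $T$. He also showed that fixing the first decision and solving the remaining sampled problem does not give a valid upper bound. He concluded that a valid upper bound requires an implementable and feasible policy. His argument concerns SAA estimators, and it leaves open whether the conclusion holds for estimators in general.

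There is a parallel question for lower bounds. The counterpart of a policy is a penalty $\pi(x)$ which has mean zero under every implementable policy. It yields the valid bound

$$\inf_{x}\{F(x,\xi)+\pi(x)\}, \tag{1.2}$$

where all decisions are chosen with knowledge of the whole scenario $\xi$. This is the information relaxation method [5], [15], [16], and the penalty is often computed by inner simulation [2]. Can every valid lower bound be obtained in this way?

For one known distribution, and with no limit on effort, both questions are settled by the existence of nearly optimal policies and by strong duality [5]. But a statistical bound is a single procedure which works for all distributions with a limited sample. We ask for a policy or a penalty with the same two properties.

There are reasons to doubt that they exist. Estimating an optimal value can take fewer samples than finding a solution. This was shown for regression and classification by Kong and Valiant [8], and for stopping problems by Wu and Rus [21]. Multilevel estimators of nested expectations, such as those of [18], are signed combinations of sampled values and do not come with a policy. Moreover, a bound for $v^*$ need not bound any cost-to-go function, so it cannot simply be inserted into a rolling horizon procedure.

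The closest positive results that we know are due to Vadhan [20] and Kothari and Livni [9]. They turn a test for the existence of a good binary classifier into a learning algorithm, at a polynomial price. These are static problems, and paying such a price once per stage would be exponential in $T$. On the dual side, [21] identifies the best distribution-free lower bound for stopping problems when only independent trajectories are available. Conditional sampling is outside that setting.

We answer both questions, and the answer depends on how the sample is generated. Section 2 describes the framework. In section 3 we consider bounded estimators on a fixed tree that are valid for all simulation models. For finitely valued data, and under Lipschitz conditions for bounded real data, every such upper bound is matched by a policy. For finite decision sets, every such lower bound is matched by a penalty. The simulation effort is polynomial, also in $T$. In section 4 we show that both statements fail, by an exponential factor, when the tree may be grown adaptively. Thus the principle stated in [19] is a theorem for fixed trees and is false for sequential sampling.

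Proposition 3.1 adapts to trees the pinning, or correlation rounding, argument of Montanari [12] and Raghavendra and Tan [14]. Section 4 uses the sum-check protocol [10], its combination with low-degree testing [3], the test of Rubinfeld and Sudan [17], and the query bound for polynomial summation from [1], [7]. We prove the versions that we need.

## 2 Multistage bounds, policies and penalties

A $T$-stage *program* consists of a data set $\Xi$, nonempty Borel decision sets $X_1,\dots,X_T$, and a measurable total cost $F(x,\xi)$. Here

$$x=(x_1,\dots,x_T)\in X:=X_1\times\dots\times X_T,\qquad \xi=(\xi_2,\dots,\xi_T)\in\Xi^{T-1}.$$

We write $x_{[t]}:=(x_1,\dots,x_t)$, and similarly for other sequences.

This format includes the linear program with cost $\sum_t c_tx_t$ and constraints

$$A_1x_1=b_1,\qquad B_tx_{t-1}+A_tx_t=b_t\quad(t\ge2),\qquad x_t\ge0, \tag{2.1}$$

where $\xi_t=(c_t,B_t,A_t,b_t)$, provided that the feasible sets which can arise are nonempty and uniformly bounded. Indeed, let $X_t$ be a large box, project each $x_t$ in turn onto the current feasible set, and let $F$ be the cost of the projected sequence.

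A *model* $P$ is a Markov chain $s_1,\dots,s_T$ on Borel spaces, with nonrandom $s_1$, together with measurable maps $s_t\mapsto\xi_t\in\Xi$. It is *finite* if it has finitely many states. A policy is *implementable* if each $x_t$ is a measurable function of $s_{[t]}$. We denote by $v^*(P)$ the infimum of $\mathbb E_P[F(x,\xi)]$ over these policies.

The setting of [19] is the case $s_t=\xi_{[t]}$. In general the state may also contain forecasts, or digits that were lost in rounding the data.

A *draw* from a state of stage $t<T$ generates an independent successor of that state. A sampling procedure sees the datum of the successor and may make further draws from it. It does not see the states themselves or the transition probabilities.

Let $\mathcal T$ be a rooted tree with levels $V_1,\dots,V_T$, where $V_1$ consists of the root. Leaves may occur at any level. Put $s_1$ at the root, and obtain the state of every other node by a draw from the state of its parent. The resulting array $Z$ of data is the *tree sample*. This is independent conditional sampling with an arbitrary branching pattern.

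The SAA value of $Z$ is a valid lower bound under every model. We compare general bounds with the following two constructions.

A *simulation policy* observes $\xi_t$ at stage $t$ and makes draws, starting from the states $s_1,\dots,s_t$ visited so far. It then chooses $x_t$, using everything it has seen and independent random numbers. This is a randomized implementable policy, so its expected cost $U(P)$ satisfies $U(P)\ge v^*(P)$.

A *simulation penalty* observes the data of a complete path $s_1,\dots,s_T$ and makes draws starting from its states. It returns a uniformly bounded random function $\pi:X\to\mathbb R$ such that

$$\mathbb E_P[\pi(x)]=0\quad\text{for every model $P$ and every implementable policy $x$.} \tag{2.2}$$

It follows that

$$L(P):=\mathbb E_P\Big[\inf_{x\in X}\{F(x,\xi)+\pi(x)\}\Big]\le v^*(P). \tag{2.3}$$

Both procedures may depend on the program, but not on the model.

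## 3 Conditional sampling on a fixed tree

We make the following assumptions about the program and the estimator.

**(A1)** The cost $F$ is bounded, and $2\le|\Xi|<\infty$.

**(A2)** The estimator is a function of the sample $Z$ of a fixed tree with $N\ge1$ nodes besides the root. Its values lie in an interval of length $\sigma>0$.

**(A3)** The estimator is valid for every finite model. That is, $\mathbb E_P[u(Z)]\ge v^*(P)$ for an upper bound, and $\mathbb E_P[\ell(Z)]\le v^*(P)$ for a lower bound.

Nothing else is assumed about the form of the estimator. It may be tight for some models and loose for others.

The idea of the proofs is to build a surrogate model whose state is a record of simulations made along one path. The estimator will hardly be able to tell the surrogate from the true model, and we apply (A3) to the surrogate.

We denote entropy by $H$, relative entropy by $\mathrm{KL}$, and the law of a random variable by $\mathcal L$. The total variation distance is $\|\mu-\nu\|:=\max_A|\mu(A)-\nu(A)|$. We use the chain rule, the joint convexity of $\mathrm{KL}$, and Pinsker's inequality $\|\mu-\nu\|^2\le\mathrm{KL}(\mu\|\nu)/2$ (see [6]).

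The *branch* of a node consists of the node and its descendants. A *probe* at a state $s$ of stage $t$ is obtained by sampling the branch of every $c\in V_{t+1}$, independently, as if its parent had state $s$. A probe takes at most $N$ draws. A probe at $s_1$ is a tree sample.

Fix an integer $M\ge1$ and consider the following experiment.

1. Choose one of finitely many models at random and generate a path $s_1,\dots,s_T$ from it. We regard the index of the model as part of every state.
2. Let $a=(a_1,\dots,a_T)$ be a finitely valued measurable function of the whole path. Thus $a_t$ may depend on the future.
3. At each $s_t$, $t<T$, take independent probes $Y^{t,j}=(Y^{t,j}_c)_{c\in V_{t+1}}$, $j=0,\dots,M$.

Let $O_t$ consist of $\xi_{[t]}$ and the probes with $1\le j\le M$ taken at stages up to $t$. Given integers $K_1,\dots,K_{T-1}\in\{0,\dots,M-1\}$ and $K_T:=0$, put

$$G_t:=\big(a_{[t]},\ \xi_{[t]},\ (Y^{\tau,j})_{\tau\le t,\ 1\le j\le K_\tau}\big). \tag{3.1}$$

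This is a function of $(a_{[t]},O_t)$.

The probes with $j=0$ are kept aside. For $p\in V_t$ and $c\in V_{t+1}$ write

$$Y_c:=Y^{t,0}_c,\qquad Z_p:=(Y_c)_{c\text{ child of }p},\qquad \widetilde Y_c:=(\xi_{t+1},Z_c),$$

where $Z_p$ is empty if $p$ is a leaf. Both $Y_c$ and $\widetilde Y_c$ are data arrays on the branch of $c$. The first starts with a fresh successor of $s_t$, and the second starts with the actual successor. By the Markov property,

$$\mathcal L(\widetilde Y_c\mid s_{[t]},O_t)=\mathcal L(Y_c\mid s_{[t]},O_t). \tag{3.2}$$

We measure the conditional dependence among the branches below $p\in V_t$ by

$$C_p:=\sum_{c\text{ child of }p}H(Y_c\mid G_t)-H(Z_p\mid G_t)\ \ge 0 .$$

**Proposition 3.1.** *The integers $K_1,\dots,K_{T-1}$ can be chosen so that*

$$\sum_p C_p\le \frac{TN\ln|\Xi|}{M}. \tag{3.3}$$

*Proof.* Suppose that $K_1,\dots,K_{t-1}$ have been chosen. For $0\le K\le M$, let $G_t^K$ be (3.1) with $K_t=K$, and put $h_c(K):=H(Y_c\mid G_t^K)$ for $c\in V_{t+1}$.

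Order the children of each node, and write $c'<c$ for the siblings preceding $c$. Condition on the whole path and on the probes of earlier stages. Then $a$ is fixed, and the arrays $Y_c^{t,j}$ are independent, with laws that do not depend on $j$. For $K<M$ we may therefore interchange $Y^{t,0}_{c'}$ and $Y^{t,K+1}_{c'}$ for all $c'<c$. This gives

$$H\big(Y_c\mid G_t^K,(Y_{c'})_{c'<c}\big)=H\big(Y_c\mid G_t^K,(Y^{t,K+1}_{c'})_{c'<c}\big)\ge h_c(K+1).$$

By the chain rule, the choice $K_t=K$ yields

$$\sum_{p\in V_t}C_p\le\sum_{c\in V_{t+1}}\big[h_c(K)-h_c(K+1)\big].$$

The sum of the right-hand side over $K=0,\dots,M-1$ is at most $\sum_c h_c(0)$. This is at most $N\ln|\Xi|$, because the branches are disjoint. Hence some $K$ gives $\sum_{p\in V_t}C_p\le N\ln|\Xi|/M$. Later choices do not affect this sum, and (3.3) follows. $\square$

Fix such a choice. Since $G_t$ determines $G_1,\dots,G_{t-1}$ and $\xi_t$, the sequence $G_1,\dots,G_T$ is a Markov chain with data $\xi_t$. Conditional on $G_1=g$ it is a finite model, which we call the *surrogate* $P_g$.

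Let $\mu$ be the law of the tree sample under the randomly chosen original model. Let $\nu$ be its law under the randomly chosen surrogate $P_{G_1}$. For $c\in V_{t+1}$ put

$$\Delta_c:=\big\|\mathcal L(a_{[t]},O_t,\widetilde Y_c)-\mathcal L(a_{[t]},O_t,Y_c)\big\| .$$

This number measures how visibly $a_{[t]}$ anticipates the next transition.

**Proposition 3.2.** *If $a$ is constant, then*

$$\|\mu-\nu\|\le\sqrt{\frac{TN\ln|\Xi|}{2M}} . \tag{3.4}$$

*For general $a$,*

$$\|\mu-\nu\|\le N\sqrt{\frac{T\ln|\Xi|}{2M}}+\sum_c\Delta_c . \tag{3.5}$$

*Proof.* For $p\in V_t$ let $\mu_p:=\mathcal L(Z_p\mid G_t)$. Let $\nu_p$ be the law of the data on the descendants of $p$ when they are sampled from the surrogate chain, with state $G_t$ at $p$. Both laws are functions of $G_t$. At the root, their expectations are $\mu$ and $\nu$.

For a child $c$ of $p$ put $\alpha_c:=\mathcal L(Y_c\mid G_t)$ and $\tilde\alpha_c:=\mathcal L(\widetilde Y_c\mid G_t)$. The tower property and the definition of a tree sample give

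$$\tilde\alpha_c=\mathbb E[\delta_{\xi_{t+1}}\otimes\mu_c\mid G_t],\qquad \nu_p=\bigotimes_c\gamma_c,\quad\text{where }\ \gamma_c:=\mathbb E[\delta_{\xi_{t+1}}\otimes\nu_c\mid G_t]. \tag{3.6}$$

The $\alpha_c$ are the marginals of $\mu_p$, and $C_p=\mathbb E\,\mathrm{KL}(\mu_p\|\bigotimes_c\alpha_c)$.

Suppose that $a$ is constant. Then $G_t$ is a function of $O_t$, and $\alpha_c=\tilde\alpha_c$ by (3.2). Put $d_p:=\mathbb E\,\mathrm{KL}(\mu_p\|\nu_p)$, which is zero at leaves. By (3.6) and convexity,

$$d_p=C_p+\sum_c\mathbb E\,\mathrm{KL}(\alpha_c\|\gamma_c)\le C_p+\sum_c d_c ,$$

where the sums run over the children of $p$. By induction from the leaves and convexity again, $\mathrm{KL}(\mu\|\nu)\le\sum_pC_p$. Now (3.4) follows from (3.3) and Pinsker's inequality.

In general put $e_p:=\mathbb E\|\mu_p-\nu_p\|$. We have

$$\|\mu_p-\nu_p\|\le\Big\|\mu_p-\bigotimes_c\alpha_c\Big\|+\sum_c\|\alpha_c-\tilde\alpha_c\|+\sum_c\|\tilde\alpha_c-\gamma_c\| .$$

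The expectation of the first term is at most $\sqrt{C_p/2}$. Since $G_t$ is a function of $(a_{[t]},O_t)$, we have $\mathbb E\|\alpha_c-\tilde\alpha_c\|\le\Delta_c$. By (3.6), $\mathbb E\|\tilde\alpha_c-\gamma_c\|\le e_c$. Hence

$$\|\mu-\nu\|\le\sum_p\sqrt{C_p/2}+\sum_c\Delta_c .$$

At most $N$ nodes have children, so (3.3) and the Cauchy–Schwarz inequality give (3.5). $\square$

Note that only the branches read by the estimator have to be made nearly independent. The much larger records $G_{t+1}$ do not. For this reason the same $M$ serves at every stage, and the effort does not multiply from one stage to the next.

We can now state the result for upper bounds.

**Theorem 3.3.** *Let $u$ be an upper bound satisfying* (A1)–(A3), *let $\varepsilon>0$, and put $M:=\lceil\sigma^2\varepsilon^{-2}TN\ln|\Xi|\rceil$. There is a simulation policy which makes at most $MN$ draws per stage and whose expected cost satisfies*

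$$v^*(P)\le U(P)\le\mathbb E_P[u(Z)]+\varepsilon\qquad\text{for every model }P. \tag{3.7}$$

*Proof.* A *rule* $\rho$ is a sequence of maps $x_t=\rho_t(O_t)$. Every rule is a simulation policy with at most $MN$ draws per stage. The record $O_T$ takes values in a finite set $\mathcal O$ which does not depend on the model. Define $f_\rho\in\mathbb R^{\mathcal O}$ by

$$f_\rho(O_T):=F\big(\rho_1(O_1),\dots,\rho_T(O_T),\xi\big)-u(Y^{1,1}).$$

Let $\lambda_P$ be the law of $O_T$ under $P$. Then $\langle\lambda_P,f_\rho\rangle$ is the expected cost of $\rho$ minus $\mathbb E_P[u(Z)]$.

Let $\lambda$ be a finite convex combination of the vectors $\lambda_P$. Perform the experiment with the corresponding mixture of models and with constant $a$. Given $\eta>0$, choose an $\eta$-optimal implementable policy for each surrogate $P_g$. Together these policies express $x_t$ as a function of $G_t$, and hence of $O_t$. They define a rule $\rho$, which we extend arbitrarily to records of probability zero.

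A single path of $P_{G_1}$ has exactly the law of $(G_1,\dots,G_T)$ in the experiment. Therefore the expected cost of $\rho$ under the mixture is at most $\mathbb E[v^*(P_{G_1})]+\eta$. By (A3) and (3.4),

$$\mathbb E[v^*(P_{G_1})]\le\int u\,d\nu\le\int u\,d\mu+\sigma\|\mu-\nu\|\le\int u\,d\mu+\varepsilon/\sqrt2 .$$

Thus $\inf_\rho\langle\lambda,f_\rho\rangle\le\varepsilon/\sqrt2$. The vectors $f_\rho$ are uniformly bounded, so this inequality extends to the closed convex hull of the $\lambda_P$.

That hull and the closed convex hull of the $f_\rho$ are compact subsets of $\mathbb R^{\mathcal O}$. By the minimax theorem, the latter contains a vector $f$ with $\langle\lambda_P,f\rangle\le\varepsilon/\sqrt2$ for all $P$. Approximate $f$ within $\varepsilon-\varepsilon/\sqrt2$ in the maximum norm by a finite convex combination of the $f_\rho$. The policy which selects a rule at random with these weights satisfies (3.7). $\square$

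For lower bounds the opponent is a decision maker who sees the future. We show that either the use of foresight can be detected, and hence charged for, or the same decisions are implementable in a surrogate which the estimator cannot distinguish from the true model.

**Theorem 3.4.** *Let $\ell$ be a lower bound satisfying* (A1)–(A3), *let $X$ be finite, and let $\varepsilon>0$. Put*

$$M:=\lceil2\sigma^2\varepsilon^{-2}TN^2\ln|\Xi|\rceil,\qquad J:=\lceil8\sigma^2\varepsilon^{-2}N^2\ln(2|X|)\rceil .$$

*There is a simulation penalty which makes at most $JTN(M+1)$ draws and whose bound* (2.3) *satisfies*

$$\mathbb E_P[\ell(Z)]-\varepsilon\le L(P)\le v^*(P)\qquad\text{for every model }P. \tag{3.8}$$

*Proof.* Let $\Phi$ be the set of families $\phi=(\phi_c)$, where for $c\in V_{t+1}$ the function $\phi_c$ maps the possible values of $(x_{[t]},O_t,Y_c)$ into $[0,1]$. This set is a finite dimensional cube. Define

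$$\pi_\phi(x):=\sigma\sum_{t=1}^{T-1}\sum_{c\in V_{t+1}}\Big[\phi_c(x_{[t]},O_t,\widetilde Y_c)-\phi_c(x_{[t]},O_t,Y_c)\Big]. \tag{3.9}$$

By (3.2), $\pi_\phi$ satisfies (2.2). Also $|\pi_\phi|\le\sigma N$, and computing $\pi_\phi$ takes at most $TN(M+1)$ draws.

Consider pairs $(P,a)$, where $P$ is a model and $a$ is a measurable map from its complete paths into $X$. The function

$$\Lambda_{P,a}(\phi):=\mathbb E_P[F(a,\xi)+\pi_\phi(a)]-\mathbb E_P[\ell(Z)]$$

is affine on $\Phi$. We claim that some $\phi$ satisfies

$$\Lambda_{P,a}(\phi)\ge-\varepsilon/2\qquad\text{for all pairs }(P,a). \tag{3.10}$$

Take a mixture of finitely many pairs and perform the experiment with it. The functions $\phi_c$ can be chosen separately, so

$$\max_{\phi\in\Phi}\mathbb E[\pi_\phi(a)]=\sigma\sum_c\Delta_c . \tag{3.11}$$

On the other hand, $a_t$ is a component of $G_t$. Hence $a$ is an implementable policy in every surrogate $P_g$. By (A3) and (3.5),

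$$\mathbb E[F(a,\xi)]\ge\mathbb E[v^*(P_{G_1})]\ge\int\ell\,d\nu\ge\int\ell\,d\mu-\frac\varepsilon2-\sigma\sum_c\Delta_c . \tag{3.12}$$

Adding (3.11) and (3.12), we see that every finite convex combination of the functions $\Lambda_{P,a}$ has maximum at least $-\varepsilon/2$ on $\Phi$. By the minimax theorem, any finitely many of the closed sets $\{\phi:\Lambda_{P,a}(\phi)\ge-\varepsilon/2\}$ have a common point. Compactness of $\Phi$ gives (3.10).

Fix this $\phi$ and a model $P$. Put $\bar\pi(x):=\mathbb E_P[\pi_\phi(x)\mid s_{[T]}]$. Let $a$ be the first minimizer of $F(x,\xi)+\bar\pi(x)$ in a fixed ordering of $X$. It is a function of the path, so (3.10) gives

$$\mathbb E_P\Big[\min_{x\in X}\{F(x,\xi)+\bar\pi(x)\}\Big]\ge\mathbb E_P[\ell(Z)]-\varepsilon/2 .$$

Finally, let $\pi$ be the average of $J$ copies of $\pi_\phi$, computed along the same path with independent probes. It satisfies (2.2). Conditional on the path, Hoeffding's lemma and the usual bound for a maximum of sub-Gaussian variables give

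$$\mathbb E\Big[\max_{x\in X}\{\bar\pi(x)-\pi(x)\}\Bigm|s_{[T]}\Big]\le\sigma N\sqrt{\frac{2\ln|X|}{J}}\le\frac\varepsilon2 .$$

The last two inequalities prove (3.8). $\square$

When both theorems apply, they give a policy and a penalty with

$$0\le U(P)-L(P)\le\mathbb E_P[u-\ell]+2\varepsilon\qquad\text{for every model }P. \tag{3.13}$$

Thus, whenever two such estimators locate the optimal value, a polynomially larger simulation produces a nearly optimal policy together with a certificate of its quality.

Theorem 3.4 also covers bounded sets $X_t\subset\mathbb R^{n_t}$ if $F$ is Lipschitz in $x$. Round each $x_t$ to a finite net in $X_t$, fine enough to change $F$ by at most $\varepsilon$. The bound $\ell$ remains valid for the restricted program, and its penalty can be evaluated at the rounded decisions. This costs a further $\varepsilon$, and $|X|$ is replaced by the product of the sizes of the nets.

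We next return to real data and to the information structure of [19]. For Lipschitz estimators, validity in that setting already implies (A3). The device of recording information in a small perturbation of the data is familiar from adapted optimal transport [4].

**Corollary 3.5.** *Let the data lie in $[0,1]^d$, let $F$ be bounded, and let* (A2) *hold. Suppose that the estimator and all functions $F(x,\cdot)$ are Lipschitz with constant $\kappa$ in the maximum norm. Suppose also that the estimator is valid for every finitely supported distribution of $\xi$, with $s_t=\xi_{[t]}$. Then the conclusion of Theorem 3.3 for an upper bound, or of Theorem 3.4 for a lower bound and finite $X$, holds for all distributions of $\xi$. The error is $2\varepsilon$, and $\ln|\Xi|$ is replaced by $d\ln\lceil2+\kappa/\varepsilon\rceil$.*

*Proof.* Divide $[0,1]^d$ into $\lceil2+\kappa/\varepsilon\rceil^d$ equal cubes and let $\Xi$ be the set of their centers. Take a finite model with data in $\Xi$. Perturb its data by at most $\eta$, within $[0,1]^d$, so that different states of a stage have different data. The data history then determines the state history, so the estimator is valid for the perturbed model. The perturbation changes the optimal value and the expected estimator by at most $\kappa\eta$ each. Letting $\eta\to0$ proves (A3) on $\Xi$.

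An arbitrary distribution of $\xi$ defines a model whose state is the exact history and whose data are rounded to $\Xi$. Apply the theorems to these models. Rounding changes the cost and the estimator by at most $\varepsilon/2$ each, which gives the assertion. $\square$

Some condition like (A3) or continuity is needed. Let $T=3$, let $x_1$ be a map from $\Xi$ to $\Xi$, and let the cost be $\mathbf 1\{x_1(\xi_2)\ne\xi_3\}$. Draw $\xi_2$ and two successors $\xi_3,\xi_3'$, and put $u:=\mathbf 1\{\xi_3\ne\xi_3'\}$. This bound is valid when $s_2=\xi_2$, because the sum of the squared probabilities of a distribution does not exceed its largest probability. It vanishes if $\xi_2$ is uniform and $\xi_3=f(\xi_2)$. Yet, on average over all maps $f$, a policy with at most $|\Xi|/4$ draws has cost at least $3/8$.

## 4 Sequential sampling

We now allow the procedure to decide where to branch after looking at the data. For each $t<T$ fix a tree $\mathcal T_t$, rooted at stage $t$, with at most $N$ further nodes. An *$r$-round procedure of size $N$* starts with the root $s_1$. In each of $r$ rounds it selects a list of at most $N$ existing nodes of stages below $T$, with repetitions allowed. The list may depend on the data seen so far and on random numbers. Below each selected node of stage $t$, the procedure samples a copy of $\mathcal T_t$.

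**Proposition 4.1.** *Suppose that* (A1) *holds, and that an $r$-round procedure of size $N$ returns a bound which lies in an interval of length $\sigma$ and is valid for every finite model. Then Theorem 3.3 for an upper bound, and Theorem 3.4 for a lower bound and finite $X$, hold with $(N^2+1)^r$ in place of $N$.*

*Proof.* Let $\mathcal U_0$ be the root. Form $\mathcal U_j$ by attaching $N$ copies of $\mathcal T_t$ to every node of $\mathcal U_{j-1}$ of stage $t<T$. Then $\mathcal U_r$ has at most $(N^2+1)^r$ nodes. Run the procedure on a sample of $\mathcal U_r$, using in round $j$ the copies attached at step $j$. Its output has the correct distribution. Averaging over its random numbers gives an estimator on $\mathcal U_r$ which satisfies (A2) and (A3) and has the same expectation. $\square$

The dependence on $r$ cannot be avoided.

**Theorem 4.2.** *For all integers $m\ge1$ and $n\ge2$ there is a program with $T=m+3$ stages and costs in $[0,1]$, for which $\ln|\Xi|$ and $\ln|X|$ are $O(mn\ln(mn))$ and the following holds. There are an upper bound $u$ and a lower bound $\ell$, valid for every model, each with range of length one and each computed in $m+2$ rounds with $O((mn)^{10})$ draws in total. There are also two families $\mathcal P_0,\mathcal P_1$ of finite models with $s_t=\xi_{[t]}$ such that*:

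(i) *$\mathbb E_Pu\le0.2$ for all $P\in\mathcal P_0$, but every simulation policy with fewer than $n^m$ draws has $U(P)\ge0.99$ for some $P\in\mathcal P_0$;*

(ii) *$\mathbb E_P\ell\ge0.8$ for all $P\in\mathcal P_1$, but every simulation penalty with fewer than $n^m-1$ draws has $L(P)\le0$ for some $P\in\mathcal P_1$.*

*For $n=2$, the assertions about $u$ and $\ell$, including* (i) *and* (ii), *also hold for a linear program* (2.1) *with nonrandom matrices $A_t$ and $O(T^9)$ variables and constraints per stage.*

The policies and penalties in this theorem may themselves sample adaptively, and the penalties need not have the form (3.9). For $n\ge m$ the bounds have size $N=O(n^{20})$ and use $r=m+2$ rounds, while matching them takes about $n^{r-2}$ draws. So the exponent in Proposition 4.1 has to grow linearly with $r$.

*Proof.* Put $D:=2n-2$ and $k:=mD+1$, and take a prime $q$ with $24000k^3\le q\le48000k^3$. Let $\Xi$ be the field $\mathbb F_q$ and let $S:=\{0,\dots,n-1\}\subset\mathbb F_q$. Denote by $\mathcal Q$ the space of polynomials in $m$ variables over $\mathbb F_q$ of degree at most $D$ in each variable. For $g\in\mathcal Q$ put

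$$\Sigma(g):=\sum_{e\in S^m}g(e).$$

*The program.* Write the data as $(\xi_2,\dots,\xi_T)=(\theta,z_1,\dots,z_m,y)$. At stage 1 one chooses $w\in\mathbb F_q$. At stage $i+1$, $i=1,\dots,m$, before $z_i$ is seen, one chooses a univariate polynomial $p_i$ of degree at most $D$ subject to

$$\sum_{e\in S}p_1(e)=w+\theta,\qquad\sum_{e\in S}p_i(e)=p_{i-1}(z_{i-1})\quad(i\ge2). \tag{4.1}$$

The cost is $\mathbf 1\{p_m(z_m)\ne y\}$. Since $n\ne0$ in $\mathbb F_q$, constraint (4.1) determines the constant term of $p_i$. We take its other $D$ coefficients as the decision $x_{i+1}$. The last two decisions are trivial, so $|X|=q^k$.

For $g\in\mathcal Q$ let

$$g_i(\cdot):=\sum_{e\in S^{m-i}}g(z_1,\dots,z_{i-1},\cdot\,,e).$$

We use two facts.

(F1) If $w+\theta=\Sigma(g)$, then $p_i=g_i$ satisfies (4.1) and gives $p_m(z_m)=g(z)$.

(F2) If $w+\theta\ne\Sigma(g)$ and $p_m(z_m)=g(z)$, then for some $i$ the polynomial $p_i-g_i$ is nonzero and has $z_i$ as a root.

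The first is immediate. For the second, note that $p_1\ne g_1$, and take the last $i$ with $p_i\ne g_i$. Then $p_i(z_i)=g_i(z_i)$, by (4.1) if $i<m$ and by hypothesis if $i=m$.

For $f\in\mathcal Q$ define two models in which $z_1,\dots,z_m$ are independent and uniform and $y=f(z)$. In $P_0^f$ we set $\theta=0$. In $P_1^f$ we let $\theta$ be uniform and independent of $z$. These models form $\mathcal P_0$ and $\mathcal P_1$.

*The estimators.* In an arbitrary model, a *query* at $z\in\mathbb F_q^m$ proceeds as follows. Draw a successor of the root. For $i=1,\dots,m$, draw $q^2$ successors of the current node and move to the first one with datum $z_i$. Then draw one more successor and return its datum. If a required datum does not appear, abort and return $0$. Denote the answer by $\psi(z)$. Different queries use fresh draws, even at the same point.

For a uniform $h\in\mathbb F_q^m$ put

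$$\widehat\psi(z):=\sum_{i=1}^k\beta_i\,\psi(z+ih),\qquad\beta_i:=(-1)^{i+1}\binom ki .$$

A *trial* consists of the following checks, in which $\mathbf e_j$ is the $j$-th unit vector.

(a) For a uniform $z$, check that $\psi(z)=\widehat\psi(z)$.

(b) For each $j\le m$ and a uniform $z$, check that $\sum_{l=0}^{D+1}(-1)^l\binom{D+1}{l}\psi(z+l\mathbf e_j)=0$.

(c) Generate an ordinary path with data $(\theta,z,y)$, and check that $y=\widehat\psi(z)$.

(d) For the upper bound, check that $\theta=0$ on this path. For the lower bound, draw instead a second successor of $s_{t-1}$ for each $t=2,\dots,m+2$, and check that its datum differs from $\xi_t$.

Put $\delta:=1/(400k^2)$ and perform $R:=3/\delta$ independent trials of the appropriate kind. Define

$$u:=0.1+\mathbf 1\{\text{some trial fails}\},\qquad\ell:=\mathbf 1\{\text{no trial fails}\}-0.1 .$$

A trial makes at most $4k$ queries, so the total number of draws is $O(Rkmq^2)=O(k^{10})$. All queries and paths can advance together, one stage per round. This includes check (c), because the $i$-th coordinate of its query points is needed only after $z_i$ has been drawn. Hence $m+2$ rounds suffice, with each $\mathcal T_t$ a single edge.

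Under $P_0^f$ or $P_1^f$, a query which does not abort returns $f(z)$. The probability that any query aborts is at most $4kRme^{-q}<0.05$. If none aborts, then (a)–(c) pass, since $f$ has degree at most $k-1$ on every line and at most $D$ in each variable. Under $P_0^f$, check (d) for $u$ always passes. Under $P_1^f$, the probability that check (d) for $\ell$ ever fails is at most $R(m+1)/q\le0.05$. This proves $\mathbb Eu\le0.2$ on $\mathcal P_0$ and $\mathbb E\ell\ge0.8$ on $\mathcal P_1$.

*Validity.* Fix any model. If a trial fails with probability greater than $\delta$, then all trials pass with probability less than $e^{-3}<0.1$. In that case $\mathbb Eu\ge1$, respectively $\mathbb E\ell\le0$, and the bound is valid. Suppose therefore that a trial fails with probability at most $\delta$. We follow the argument of [17].

Fix $z$ and take independent uniform $h,h'$. Make the queries $\psi_{ij}:=\psi(z+ih+jh')$ for $0\le i,j\le k$. For each $i\ge1$, the point $z+ih$ is uniform and independent of $h'$. By (a), the identity $\psi_{i0}=\sum_{j\ge1}\beta_j\psi_{ij}$ fails with probability at most $\delta$. The same is true for each column $j\ge1$. Hence

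$$\sum_{i\ge1}\beta_i\psi_{i0}=\sum_{j\ge1}\beta_j\psi_{0j}$$

with probability at least $1-2k\delta$. The two sides are independent copies of $\widehat\psi(z)$. Their most likely value $g(z)$ therefore satisfies

$$\Pr\{\widehat\psi(z)\ne g(z)\}\le2k\delta\qquad\text{for every }z. \tag{4.2}$$

Next fix $z$ and $j$, and query the points $z+l\mathbf e_j+ih$ for $0\le l\le D+1$ and $1\le i\le k$. For each $i$, these answers satisfy the identity in (b) except with probability $\delta$. For each $l$, their combination with the weights $\beta_i$ equals $g(z+l\mathbf e_j)$ except with probability $2k\delta$. Since $k\delta+2k(D+2)\delta<1$, all these identities hold at some outcome. Combining them shows that the $(D+1)$-st difference of $g$ at $z$ in direction $\mathbf e_j$ is zero.

As $q$ is a prime greater than $D$, it follows that $g$ is a polynomial of degree at most $D$ on every line parallel to an axis. Interpolating in one variable after another gives $g\in\mathcal Q$. By (c) and (4.2), an ordinary path satisfies

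$$\Pr\{y\ne g(z)\}\le(2k+1)\delta . \tag{4.3}$$

For the upper bound, take $w=\Sigma(g)$ and play $p_i=g_i$ when $\theta=0$. This is an implementable policy for the given model, although the estimator never computes it. By (F1), (4.3) and (d), its expected cost is at most $(2k+2)\delta<0.1$. Thus $v^*\le0.1\le u$.

For the lower bound, take any implementable policy. By (F2), its cost can be zero only if $y\ne g(z)$, or if $\xi_t\in E_t$ for some $t\in\{2,\dots,m+2\}$. Here $E_2:=\{\Sigma(g)-w\}$, and $E_{i+2}$ is the set of roots of $p_i-g_i$, or the empty set if $p_i=g_i$. Each $E_t$ has at most $D$ elements and is determined by $s_{[t-1]}$.

Let $\chi_t$ be the conditional probability that two successors of $s_{t-1}$ have the same datum. By (d), $\mathbb E\chi_t\le\delta$. The Cauchy–Schwarz inequality gives

$$\Pr\{\xi_t\in E_t\}\le\mathbb E\sqrt{D\chi_t}\le\sqrt{D\delta}.$$

Since $(m+1)\sqrt D\le k$, we obtain $1-v^*\le(2k+1)\delta+k\sqrt\delta<0.1$. Thus $v^*\ge0.9\ge\ell$.

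*Policies.* Consider fewer than $n^m$ points of $\mathbb F_q^m$. By counting dimensions, some nonzero polynomial of degree at most $n-1$ in each variable vanishes at all of them. It is nonzero at some $e\in S^m$. Multiply it by the Lagrange polynomial which equals one at $e$ and zero on the rest of $S^m$. The product belongs to $\mathcal Q$, vanishes at the given points, and has nonzero sum over $S^m$.

Now let $f$ be uniform on $\mathcal Q$. Conditional on the observations of a sampling procedure, $f$ is uniform on the affine space of polynomials which agree with the observed values. By the preceding paragraph, we have the following fact.

(F3) If fewer than $n^m$ values of $f$ have been observed, then $\Sigma(f)$ is uniform and independent of the observations.

Under $P_0^f$, a policy with fewer than $n^m$ draws therefore chooses $w=\Sigma(f)$ with probability $1/q$. Also $z_i$ is uniform given $f$ and everything observed before it. By (F2), the policy has cost zero with probability at most $(1+mD)/q<0.01$. This proves (i).

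*Penalties.* Fix $f$ and consider $P_1^f$. Put $\widehat w:=\Sigma(f)-\theta$, and let $x^f$ denote the decisions at stages $2,\dots,T$ given by the nonconstant coefficients of $f_1,\dots,f_m$. By (F1), the anticipative sequence $(\widehat w,x^f)$ has cost zero. Hence

$$L(P_1^f)\le\mathbb E[\pi(\widehat w,x^f)].$$

For fixed $w$, compare two policies which both start with $w$. The first continues with the decisions $0$. The second continues with $x^f$ if $\widehat w=w$, and with $0$ otherwise. Both are implementable, since $\theta$ is known at stage 2. Subtracting the two instances of (2.2) gives

$$\mathbb E\big[\mathbf 1\{\widehat w=w\}\,\big(\pi(w,x^f)-\pi(w,0)\big)\big]=0 .$$

Summing over $w$, we obtain $L(P_1^f)\le\mathbb E[\pi(\widehat w,0)]$.

Now average over $f$. The penalty has seen $\theta$ and, counting the given path, fewer than $n^m$ values of $f$. By (F3), $\widehat w$ is uniform and independent of $\pi$. Hence the average of $\mathbb E[\pi(\widehat w,0)]$ equals the average of $q^{-1}\sum_w\mathbb E[\pi(w,0)]$, which is zero by (2.2). This proves (ii).

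*The linear program.* Let $n=2$. Take $x_1$ to be a probability vector on the values of $w$, and $x_{i+1}$ to be a nonnegative vector indexed by the $q^3=O(T^9)$ polynomials of degree at most two. Require the two sides of (4.1) to have the same distribution under the corresponding vectors. Let $x_{m+2}$ be the distribution of $p_m(z_m)$, let $x_{m+3}=x_{m+2}$, and charge the mass that $x_{m+3}$ puts outside $y$. This program has the form (2.1), with nonrandom $A_t$.

Every decision sequence of the discrete program gives a feasible sequence of point masses with the same cost. Conversely, given a feasible policy for the linear program, draw $w$ from $x_1$, and draw each $p_i$ from $x_{i+1}$ conditional on the sum prescribed by (4.1). By induction, $p_i$ has conditional law $x_{i+1}$ given the path and that policy's simulations. This rounding preserves the expected cost and needs no draws from the model.

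The two programs therefore have the same optimal value under every model, and validity and (i) carry over. A penalty for the linear program restricts to a penalty for the discrete program, and the restriction can only increase the infimum in (2.3). Hence (ii) carries over as well. $\square$

## 5 Conclusions

Under assumptions (A1)–(A3), and with finite decision sets for lower bounds, no estimator on a fixed conditionally sampled tree has more than a polynomial sampling advantage over policy evaluation and information relaxation. The comparison holds model by model, and it is polynomial in the number of stages. It gives a precise form to the principle of [19] that upper bounds require policies, and it establishes the corresponding principle for lower bounds.

Adaptive branching changes this conclusion. With $r$ rounds, the worst-case price of the conversion is polynomial of degree proportional to $r$. Already for linear programs, polynomially many adaptive draws can certify that a good policy exists although every such policy needs exponentially many draws. They can also certify that no good policy exists although every penalty proving this needs exponentially many draws.

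The positive results concern simulation effort. The policy and the penalty are obtained from a minimax argument, and we do not give an efficient way to compute them. The penalty also need not be convex in the decisions. Whether linear penalties suffice in Theorem 3.4 for convex programs remains open.
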